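# Superlinear convergence is exponentially delayed for derivative-free methods on nonsmooth monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method keeps its fast convergence on semismooth equations. We show that deterministic methods which see only values of the residual cannot follow it in high dimension, however much they store or compute. For every such method there is a strongly monotone equation in $\mathbb R^n$, with condition number at most $3$, on which the $k$-th residual is at least $c^k$ for all $k\le e^{\sqrt n}$. The constant $c>0$ is absolute. Newton's method solves the same equation in one step. Consequently, matrix-free projection methods are optimal on this class, up to an absolute factor, for all tolerances down to $\exp(-e^{\sqrt n})$. The proof uses a resisting oracle whose Jacobians are controlled by a log-determinant barrier.

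## 1. Introduction

We study how many evaluations of a continuous monotone map $F:\mathbb R^n\to\mathbb R^n$ are needed to solve
$$F(x^*)=0,\qquad x^*\in\Omega, \tag{1}$$
where $\Omega$ is closed and convex.

Solodov and Svaiter [16] globalized Newton's method for monotone equations by projecting onto separating hyperplanes. Wang et al. [18] added convex constraints. Later methods dispense with derivatives and matrices in order to treat large nonsmooth problems. Yu et al. [19] scale the residual by a diagonal secant approximation, and Mohammad [6] combines this scaling with a conjugate gradient term and proves global convergence. One test problem in [6], $F_i(x)=2x_i-\sin|x_i|$, has its solution exactly at a kink. This raises the question of how much secant information can help at such a solution.

With generalized derivatives, semismoothness and a regularity condition give superlinear convergence, as shown by Qi and Sun [14] and by Charisopoulos and Davis [2]. The results that use only values of $F$ need more. Ip and Kyparisis [4] assume strong differentiability at the solution, and Sun and Han [17] use a known composite structure. Potra, Qi and Sun [11] treat general semismooth equations for $n=1$, and two composite classes for $n>1$. For smooth strongly monotone equations, the quasi-Newton method of Jiang and Mokhtari [5] is superlinear after $O(n)$ iterations.

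The usual lower bounds do not decide whether a similar guarantee is possible for semismooth equations. Those of [7, 9] require the dimension to exceed the number of evaluations. Affine examples cannot go much further, since Broyden's method solves them in $2n$ steps [3]. Linear lower bounds for merely Lipschitz maps are classical even for $n=1$ (see [15]), but they use irregular behaviour at every distance from the solution. Quantitative semismoothness excludes this.

We answer the question negatively, in a very favourable class. For $0<\delta\le 1/2$, let $\mathcal F(n,\delta)$ consist of the maps $F$ with a zero $x^*$ in the unit ball such that
$$F(x^*+td)=tF(x^*+d),\qquad \|F(x)-F(y)-(x-y)\|\le\delta\|x-y\| \tag{2}$$
for all $t\ge0$ and $d,x,y\in\mathbb R^n$. The set $\Omega$ may be any closed convex set containing the unit ball.

These maps are $(1-\delta)$-strongly monotone and $(1+\delta)$-Lipschitz. By Euler's identity, every $V$ in the Clarke Jacobian $\partial F(x)$ satisfies $V(x-x^*)=F(x)$. Thus the semismoothness remainder vanishes, and Newton's method reaches $x^*$ in one step from any point.

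A *deterministic method* chooses each $x_k\in\mathbb R^n$ as an arbitrary function of $F(x_1),\dots,F(x_{k-1})$. This covers spectral and conjugate gradient projection methods, Broyden's method, Anderson acceleration and finite-difference Newton methods. We prove that for $n\ge8$, every $K$ and every such method, some $F\in\mathcal F(n,\delta)$ satisfies
$$\|F(x_k)\|\ge\bigl(c\,\delta\,K^{-320/\sqrt n}\bigr)^k,\qquad k=1,\dots,K. \tag{3}$$
The iteration $x_{k+1}=P_\Omega[x_k-F(x_k)]$, where $P_\Omega$ is the projection onto $\Omega$, contracts by the factor $\delta$. Hence, during the first $e^{\sqrt n}$ evaluations, its rate can be improved by at most an absolute constant.

The proof uses a resisting oracle in the sense of [7]. The difficulty is that $F$ is homogeneous, so a method can return to any explored direction and magnify it. Perturbations placed on top of one another then exhaust the Lipschitz bound, and a scalar Lipschitz function is nearly affine near an almost steepest chord [12, 1]. We let a few singular values of the Jacobian approach the bound, and use the log-determinant barrier [8] to keep most of the others away from it. The use of radial perturbations with controlled trace was suggested by the examples of Preiss and Tišer [13]; see also [10].

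Section 2 describes the oracle and Section 3 proves (3). Section 4 compares (3) with upper bounds, and Section 5 concludes. We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle\cdot,\cdot\rangle$ for the Euclidean and trace inner products, and $\nabla g$ for the Jacobian of $g$.

## 2. A barrier-type resisting oracle

Fix $n\ge8$, $K\ge1$ and $\delta\in(0,1/2]$. Put
$$j=\lceil\sqrt n\,\rceil,\qquad \theta=\theta_0K^{-32/\sqrt n},\qquad \Lambda=\log(1/\theta),\qquad \mu_i=1+i/K\quad(0\le i\le K).$$
Here $\theta_0>0$ is a sufficiently small absolute constant. All constants in $O(\cdot)$ are absolute and independent of $\theta_0$. Matrix estimates refer to the operator norm.

For $\mu\in[1,2]$ and an $n\times n$ matrix $A$ with $\|A\|^2<\mu$, define
$$L=(\mu I-AA^T)^{1/2},\qquad R=(\mu I-A^TA)^{1/2},$$
$$|X|_{A,\mu}=\|L^{-1}XR^{-1}\|,\qquad \Psi_\mu(A)=-\log\det(R^2/\mu).$$
We have $LA=AR$. Both $|X|_{A,\mu}$ and $\Psi_\mu(A)$ are nonincreasing in $\mu$.

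Call $A$ and $B$ *$\gamma$-equivalent at $\mu$* if $\gamma^{-1}L_A^2\preceq L_B^2\preceq\gamma L_A^2$ and the same holds for $R$. In that case the norms $|\cdot|_{A,\mu}$ and $|\cdot|_{B,\mu}$ differ by a factor of at most $\gamma$.

**Lemma 2.1.** *Let $B=A+LXR$ with $\|X\|\le\epsilon\le1/8$. Then $\|B\|^2<\mu$, the matrices $A$ and $B$ are $(1+8\epsilon)$-equivalent at $\mu$, and*
$$\Psi_\mu(B)=\Psi_\mu(A)+O(n\epsilon),\qquad L\,\nabla\Psi_\mu(B)\,R=2A+O(\epsilon).$$

**Proof.** Since $LA=AR$,
$$\mu I-B^TB=R(I-N)R,\qquad N=A^TX+X^TA+X^TL^2X,\qquad \|N\|\le4\epsilon.$$
The same computation applies to $\mu I-BB^T$. This proves all claims but the last. For that one, use $\nabla\Psi_\mu(B)=2B(\mu I-B^TB)^{-1}$ and $LB=(A+L^2X)R$ to get
$$L\,\nabla\Psi_\mu(B)\,R=2(A+L^2X)(I-N)^{-1}.\qquad\blacksquare$$

We next define the perturbations. Fix a smooth nonincreasing function $\zeta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. With $s=j/16$, let
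$$\chi_0(t)=s\int_0^\infty\zeta(t-\tau)e^{-s\tau}\,d\tau,\qquad \chi(t)=\chi_0(t)\,\zeta(t+1-\Lambda),\qquad \beta(z)=\zeta(\|z\|^2).$$
Then $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[\Lambda,\infty)$, and $\chi',\chi''=O(1)$. Moreover $\chi_0'=s(\zeta-\chi_0)$. For $t\ge\Lambda-1$ we have $\chi_0(t)\le e^{-s(\Lambda-2)}\le\theta^{j/32}\le1/K$. Therefore
$$0\le-\chi'\le s\chi+O(1/K). \tag{4}$$

A *scale* is one of the numbers $\theta^2,\theta^4,\dots$. A *bump of index $i$*, where $1\le i\le K$, is specified by:

- a centre $u_i\in\mathbb R^n$ and a scale $\ell_i$;
- a matrix $A_i$ with $\|A_i\|^2\le\mu_{i-1}$;
- an amplitude $w_i\in\mathbb R^n$ with $\|w_i\|\le1$.

Let $L_i,R_i$ be the matrices attached to $(A_i,\mu_i)$. Obtain $J_i$ from a singular value decomposition of $A_i$ by replacing the $j$ largest singular values by $1$ and the others by $0$. The bump is the smooth map
$$b_i(v)=\ell_iL_i\,\varphi_i\!\left(\frac{R_i(v-u_i)}{\ell_i}\right),\qquad \varphi_i(z)=-\theta\,\chi(\log\|z\|)\,J_iz+\theta^2\beta(z)\,w_i.$$
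It is supported in the ellipsoid
$$E_i=\{v:\|R_i(v-u_i)\|\le\ell_i/\theta\}.$$
We have $\|b_i\|\le3\ell_i$, $b_i(u_i)=\theta^2\ell_iL_iw_i$ and $\nabla b_i=L_i\nabla\varphi_iR_i$. The first and second derivatives of $\varphi_i$ are $O(\theta)$.

Write $g_i=b_1+\dots+b_i$ and $g_0=0$. We call $b_1,\dots,b_m$ a *stack* if the following two conditions hold.

- **(S1)** If $l<i$ and $E_l\cap E_i\ne\emptyset$, then $\ell_i<\ell_l$.
- **(S2)** $|\nabla g_{i-1}(v)-A_i|_{A_i,\mu_i}\le\theta$ for all $i$ and all $v\in E_i$.

The second term of $\varphi_i$ lets the oracle change its answer. The first term prevents this change from increasing the barrier by more than $1/K$ once the barrier is large. This gives the main property of stacks.

**Lemma 2.2.** *In a stack, $\|\nabla g_i(v)\|^2<\mu_i$ and $\Psi_{\mu_i}(\nabla g_i(v))\le n\Lambda/4$ for all $i$ and $v$.*

**Proof.** We prove by induction the norm bound together with
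$$\Psi_{\mu_i}(\nabla g_i(v))\le j\log(2K)+2n+i/K. \tag{5}$$
The right side is at most $n\Lambda/4$ by the choice of $\theta$. The case $i=0$ is clear, and so is the induction step for $v\notin E_i$.

Let $v\in E_i$. By (S2), the whole segment from $\nabla g_{i-1}(v)$ to $\nabla g_i(v)$ is within $O(\theta)$ of $A_i$ in the norm $|\cdot|_{A_i,\mu_i}$. Lemma 2.1 gives the norm bound. Let $\sigma_j$ be the $j$-th largest singular value of $A_i$.

**Case (i): $\sigma_j<1/2$.** Since $\|A_i\|^2\le\mu_i-1/K$, we have $\Psi_{\mu_i}(A_i)\le j\log(2K)+n\log(4/3)$. Lemma 2.1 now gives (5).

**Case (ii): $\sigma_j\ge1/2$.** Integrating along the segment and using Lemma 2.1,
$$\Psi_{\mu_i}(\nabla g_i(v))-\Psi_{\mu_i}(\nabla g_{i-1}(v))=2\langle A_i+Y,\nabla\varphi_i(z)\rangle,$$
where $z=R_i(v-u_i)/\ell_i$ and $\|Y\|=O(\theta)\le1/4$. Here
$$\nabla\varphi_i(z)=-\theta\chi J_i-\theta\chi'J_i\frac{zz^T}{\|z\|^2}+\theta^2w_i\nabla\beta(z)^T.$$
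We have $\langle A_i+Y,J_i\rangle\ge j/4$ and $\|A_i+Y\|\le2$. The last two terms of $\nabla\varphi_i$ have rank at most one, and $\nabla\beta$ vanishes unless $\chi=1$. By (4),
$$\langle A_i+Y,\nabla\varphi_i\rangle\le\theta\chi\Bigl(-\frac j4+2s+O(\theta)\Bigr)+O(\theta/K)\le\frac1{2K}.$$
Since $\Psi_{\mu_i}\le\Psi_{\mu_{i-1}}$, this proves (5). $\blacksquare$

Fix a stack $b_1,\dots,b_m$ and a scale $\ell$. Call $b_i$ *coarse* if $\ell_i>\ell$, and *fine* otherwise. Let $\bar g$ be the sum of the coarse bumps.

The *chain at $v$* is the list of bumps with $v\in E_i$, in order of index. By (S1), scales decrease strictly along a chain. Hence $\|g_m\|\le3\sum_{a\ge1}\theta^{2a}\le1$. Also, the coarse members come first, so $\nabla\bar g(v)=\nabla g_i(v)$ for some $i\le m$. Lemma 2.2 gives
$$\|\nabla\bar g(v)\|^2<\mu_m,\qquad \Psi_\mu(\nabla\bar g(v))\le n\Lambda/4\quad(\mu_m\le\mu\le2). \tag{6}$$

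Let $m<K$ and let $Z$ be a finite set. We call $u$ *free* if the ellipsoid of a bump of index $m+1$, with centre $u$, scale $\ell$ and matrix $\nabla\bar g(u)$, meets neither $Z$ nor the ellipsoid of any fine bump.

The oracle keeps an ellipsoid of candidate solutions,
$$U=\{p:\langle M(p-p_0),p-p_0\rangle\le1\},$$
and a stack for every $p\in U$. These stacks differ only in their amplitudes $w_i(p)$, which are affine in $p$. Writing $g^p$ for the sum of the stack at $p$, set
$$h_p(y)=\frac\delta8\,\|y\|\,g^p\!\left(\frac y{\|y\|}\right),\qquad H_p(y)=p+y+h_p(y),\qquad F_p=H_p^{-1},$$
with $h_p(0)=0$.

**Remark 2.3.** The map $h_p$ is positively homogeneous and smooth away from $0$. Since $\|g^p\|\le1$ and $\|\nabla g^p\|\le\sqrt2$, it is $(\delta/3)$-Lipschitz. Thus $H_p$ is bijective and changes distances by a factor in $[5/6,7/6]$. It follows that $F_p\in\mathcal F(n,\delta)$ whenever $\|p\|\le1$. The zero of $F_p$ is $p$, and $F_p$ is smooth elsewhere.

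The oracle also keeps the set $Z$ of directions of its past answers, and a scalar function $\psi$ that describes how $H_p$ depends on $p$. Let $q=\lceil n/2\rceil$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $M$.

**Algorithm 1 (Resisting oracle).** Start with $m=0$, $Z=\emptyset$, $p_0=0$, $M=I$ and $\psi\equiv1$. Answer each of the $K$ queries $x$ as follows.

1. Put $y^0=F_{p_0}(x)$, $r=\lambda_q^{-1/2}$ and $t=r|\psi(y^0)|$. If $t=0$, put $y=y^0$ and go to Step 5.

2. Let $\ell$ be the largest scale not exceeding $\theta^3t/(\|y^0\|+t)$. Let $D$ be the ball of radius $r/2$ about $p_0$ in the affine subspace parallel to eigenvectors for $\lambda_q,\dots,\lambda_n$. Choose $p_+\in D$ so that $y=F_{p_+}(x)$ satisfies $\|y\|>4\theta t$ and $u=y/\|y\|$ is free for the stack at $p_0$.

3. Append to every stack the bump with centre $u$, scale $\ell$ and matrix $A=\nabla\bar g(u)$, where $\bar g$ is computed at $p_0$. With $L,R$ attached to $(A,\mu_{m+1})$, its amplitude is
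$$w(p)=-\frac{8\,\psi(y)}{\delta\theta^2\ell\,\|y\|}\,L^{-1}(p-p_+).$$
For $\xi\ne0$, subtract from $\psi(\xi)$ the number
$$\psi(y)\,\frac{\|\xi\|}{\|y\|}\,\beta\!\left(\frac{R(\xi/\|\xi\|-u)}{\ell}\right).$$

4. Obtain $\widehat M$ from $M$ by raising all eigenvalues below $r^{-2}$ to $r^{-2}$. Set
$$M\leftarrow4\widehat M+2(\delta\theta^9r)^{-2}L^{-2},\qquad p_0\leftarrow p_+,\qquad m\leftarrow m+1.$$

5. Return the answer $y$ and add $y/\|y\|$ to $Z$.

**Remark 2.4.** We have $D\subset p_0+\frac12(U-p_0)$, and the new matrix in Step 4 dominates $4M$. Hence the new ellipsoid $U_+$ satisfies
$$U_+-p_+\subset\tfrac12(U-p_0),\qquad U_+\subset U. \tag{7}$$

## 3. Complexity analysis

We first compare the members of a chain. Let $b_i$ belong to the chain at $v$. By (S2) and Lemma 2.1, the matrices $A_i$, $\nabla g_{i-1}(v)$ and $\nabla g_i(v)$ are pairwise $1.1$-equivalent at every $\mu\in[\mu_i,2]$.

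Define the *depth* $d$ of $b_i$ as the number of later coarse members of the chain if $b_i$ is coarse, and the number of earlier fine members if it is fine. For $\mu\in[\mu_m,2]$, following the chain shows that
$$A_i\text{ and }\nabla\bar g(v)\text{ are }1.1^{d+1}\text{-equivalent at }\mu. \tag{8}$$
Moreover, $\ell_i\ge\theta^{-2(d+1)}\ell$ in the coarse case and $\ell_i\le\theta^{2d}\ell$ in the fine case.

Write $L_v$, $R_v$ and $|\cdot|_v$ for the objects attached to $(\nabla\bar g(v),\mu)$. Since $\mu_i\le\mu$, (8) implies
$$\|L_v^{-1}L_i\|\le1.1^{d+1},\qquad\|R_iR_v^{-1}\|\le1.1^{d+1}. \tag{9}$$

**Lemma 3.1.** *Let $\mu\in[\mu_m,2]$. If $\|R_u(v-u)\|\le2\ell/\theta$, then $|\nabla\bar g(v)-\nabla\bar g(u)|_u=O(\theta^2)$.*

**Proof.** The derivative of $\nabla b_i$ in a direction $e$ has the form $L_iXR_i$ with $\|X\|=O(\theta)\|R_ie\|/\ell_i$. Sum over the coarse members of the chain at an arbitrary point $a$. By (9),
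$$|\partial_e\nabla\bar g(a)|_a\le O(\theta)\,\frac{\|R_ae\|}{\ell}\sum_{d\ge0}\bigl(1.1^3\theta^2\bigr)^{d+1}=O(\theta^3)\,\frac{\|R_ae\|}{\ell}.$$
Take $e=v-u$ and let $a$ move from $u$ to $v$. As long as $|\nabla\bar g(a)-\nabla\bar g(u)|_u\le\theta$, the two Jacobians are $2$-equivalent, and so $|\partial_e\nabla\bar g(a)|_u=O(\theta^2)$. The difference therefore remains $O(\theta^2)$ and never reaches $\theta$. $\blacksquare$

**Lemma 3.2.** *Let $m<K$ and $|Z|\le K$. There are at most $2K$ affine subspaces, each of dimension at most $n/8$, such that every point that is not free lies within $4\ell/\theta^2$ of one of them.*

**Proof.** Take $\mu=\mu_{m+1}$. If $u$ is not free, there is a point $v$ with $\|R_u(v-u)\|\le\ell/\theta$ that lies in $Z$ or in the ellipsoid of a fine bump. By Lemmas 3.1 and 2.1,
$$\|R_v(u-v)\|\le1.1\,\ell/\theta.$$

**Case (i): $v\in Z$.** Put $a=v$ and $S=R_v$.

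**Case (ii): $v\in E_i$, with $b_i$ fine.** Put $a=u_i$, $B=\nabla\bar g(u_i)$ and $S=(\mu_iI-B^TB)^{1/2}$. By (S1), no coarse bump of index greater than $i$ meets $E_i$. On $E_i$ we may therefore compute $\nabla\bar g$ from the truncated stack $b_1,\dots,b_i$.

We apply (6), (8) and Lemma 3.1 to that stack, at $\mu_i$. By (6), $S$ is well defined. By (8), with $d$ the depth of $b_i$ at $u_i$,
$$\|S(v-a)\|\le1.1^{d+1}\ell_i/\theta\le2\ell/\theta.$$
Lemmas 3.1 and 2.1 then give
$$S^2\preceq2\bigl(\mu_iI-\nabla\bar g(v)^T\nabla\bar g(v)\bigr)\preceq2R_v^2.$$
Thus $\|S(u-v)\|\le2\ell/\theta$.

In both cases $\|S(u-a)\|\le4\ell/\theta$. The pair $(a,S)$ depends only on the point of $Z$ or on the index $i$, so there are at most $2K$ pairs.

Each eigenvalue of $S$ below $\theta$ contributes more than $2\Lambda$ to the corresponding barrier, and the other contributions are nonnegative. By (6), there are at most $n/8$ such eigenvalues. The point $u$ is within $4\ell/\theta^2$ of $a$ plus the span of their eigenvectors. $\blacksquare$

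**Lemma 3.3.** *Every step of Algorithm 1 can be carried out. Initially and after each answer, the following hold for all $p,p'\in U$.*

*(a) The bumps at $p$ form a stack, and $\|w_i(p)-w_i(p_0)\|\le2^{i-m}$ for $1\le i\le m$.*

*(b) $H_p(\xi)-H_{p'}(\xi)=\psi(\xi)(p-p')$ for all $\xi$, and $\psi(0)=1$.*

*(c) $F_p$ agrees with all answers given so far.*

**Proof.** The statements hold initially. Assume them before a query $x$. If $t=0$, then (b) gives $y^0\ne0$ and $H_p(y^0)=x$ for all $p\in U$, so they persist. Let $t>0$.

*The choice in Step 2.* Write $Y(p)=F_p(x)$. By (b),
$$H_{p'}(Y(p))-H_{p'}(Y(p'))=\psi(Y(p))(p'-p).$$
Hence $\|Y(p)-Y(p')\|$ lies between $6/7$ and $6/5$ times $|\psi(Y(p))|\,\|p-p'\|$. Exchanging the two points and taking $p'=p_0$ shows that $|\psi(Y(p))|$ lies between $5/7$ and $7/5$ times $t/r$. In particular,
$$|\psi(Y(p))|\le\frac{2t}r,\qquad \frac t{2r}\|p-p'\|\le\|Y(p)-Y(p')\|\le\frac{2t}r\|p-p'\|. \tag{10}$$
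So $Y(D)$ lies in the ball of radius $t$ about $y^0$.

Suppose $p\in D$ fails a requirement of Step 2. By Lemma 3.2 and the choice of $\ell$, the point $Y(p)$ is then within $4\theta t$ of one of at most $2K+1$ fixed linear subspaces. These are $\{0\}$ and the linear spans of the affine subspaces of that lemma. Their dimensions are at most $n/8+1\le n/4$.

Since $\dim D\ge n/2$, the ball $D$ contains at least $(48\theta)^{-n/2}$ points that are pairwise more than $24\theta r$ apart. By (10), their images are more than $12\theta t$ apart. The images within $4\theta t$ of a given subspace have projections onto it that are more than $4\theta t$ apart and lie in a ball of radius $t$. Their number is at most $(1+1/(2\theta))^{n/4}\le\theta^{-n/4}$. The choice of $\theta$ gives
$$(48\theta)^{-n/2}>(2K+1)\,\theta^{-n/4},$$
so a suitable $p_+$ exists.

*Statement (a).* We have $\|y^0\|+t\le\|y\|+2t\le\|y\|/\theta$, and hence $\ell\|y\|\ge\theta^6t$. By (10) and Step 4, for $p\in U_+$,
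$$\|w(p)\|\le\frac{16\,\|L^{-1}(p-p_+)\|}{\delta\theta^8r}\le1.$$
Also $w(p_+)=0$. The variations of the older amplitudes are halved, by (7). The bound on $\|A\|$ follows from (6), and (S1) holds because $u$ is free.

To check (S2), take $\mu=\mu_{m+1}$ and let $v$ lie in the new ellipsoid. All members of the old chain at $v$ are coarse. Lemma 3.1 therefore gives $|\nabla g^{p_0}(v)-A|_u=O(\theta^2)$ for the old stack. A member $b_i$ of depth $d$ has $m-i\ge d$, so (a) and (9) give
$$|\nabla g^p(v)-\nabla g^{p_0}(v)|_v\le O(\theta^2)\sum_{d\ge0}1.1^{2(d+1)}2^{-d}=O(\theta^2).$$
The norms $|\cdot|_u$ and $|\cdot|_v$ differ by a factor of at most $2$. Thus $|\nabla g^p(v)-A|_u=O(\theta^2)\le\theta$, which is (S2).

*Statements (b) and (c).* In the new bump, the factor $L$ cancels the factor $L^{-1}$ in $w(p)$. This gives (b) with the updated $\psi$. The new bump vanishes on $Z$, so earlier answers are preserved. At $y$, the old value $H_p(y)=x+\psi(y)(p-p_+)$ changes by
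$$\frac\delta8\,\|y\|\,\theta^2\ell\,Lw(p)=-\psi(y)(p-p_+).$$
The new value is therefore $x$, for every $p\in U_+$. $\blacksquare$

**Lemma 3.4.** *When the stacks have $m$ bumps, $r=\lambda_q^{-1/2}\ge(\delta\theta^{10})^m$.*

**Proof.** Let $\pi(M)=\lambda_1\cdots\lambda_q$. Consider one execution of Step 4, and put $\rho=\delta\theta^9$ and $T=2L^{-2}$. Then $T\succeq I$, and $\det T\le2^n\theta^{-n/4}$ by (6). The new matrix is $M_+=4\widehat M+(\rho r)^{-2}T$. Since $r^2\widehat M\succeq I$,
$$\frac{\det M_+}{\det\widehat M}=\det\bigl(4I+\rho^{-2}T^{1/2}(r^2\widehat M)^{-1}T^{1/2}\bigr)\le\det(2\rho^{-2}T)\le\rho^{-2n}\theta^{-2q}.$$
On the other hand, the definition of $\widehat M$ and the bound $M_+\succeq(\rho r)^{-2}I$ give
$$\det\widehat M=\pi(M)\,r^{-2(n-q)},\qquad\det M_+\ge\pi(M_+)\,(\rho r)^{-2(n-q)}.$$
Hence $\pi(M_+)\le(\rho\theta)^{-2q}\pi(M)$. The claim follows from $\pi(I)=1$ and $r^{-2q}\le\pi(M)$. $\blacksquare$

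We can now prove the main result.

**Theorem 3.5.** *There is an absolute constant $c>0$ with the following property. Let $n\ge8$, $K\ge1$ and $0<\delta\le1/2$. For every deterministic method there is $F\in\mathcal F(n,\delta)$ such that*
$$\|F(x_k)\|\ge\bigl(c\,\delta\,K^{-320/\sqrt n}\bigr)^k,\qquad k=1,\dots,K.$$
*The map $F$ can be chosen infinitely differentiable away from its zero. Alternatively, it can be chosen piecewise affine.*

**Proof.** Run the method against Algorithm 1 and let $F=F_p$, where $p$ is any point of the final ellipsoid. By (7), $\|p\|\le1$, so Remark 2.3 applies. By Lemma 3.3(c), the method makes the same queries when it is run on $F$.

Consider the $k$-th query and its answer $y$, with all other quantities taken before the update. The set $U$ contains a point $p'$ at distance $r$ from $p_0$. By Lemma 3.3(b),
$$r\,|\psi(y)-1|=\|h_{p'}(y)-h_{p_0}(y)\|\le\|y\|/3.$$
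If $|\psi(y)|\le1/2$, this gives $\|y\|\ge r$. Otherwise Step 2 was executed and $t\ge r/4$ by (10), so $\|y\|>4\theta t\ge\theta r$. In both cases Lemma 3.4 yields
$$\|F(x_k)\|\ge\theta\,(\delta\theta^{10})^{k-1}\ge(\delta\theta^{10})^k.$$
This is the stated bound with $c=\theta_0^{10}$.

For the last assertion, interpolate $h_p$ linearly on shape-regular triangulations of the boundary of $[-1,1]^n$, and extend the interpolants homogeneously. Since $h_p$ is smooth away from $0$, they converge to $h_p$ in the Lipschitz norm as the mesh is refined.

Restore the exact value at each $u\in Z$ by adding a vector multiple of
$$\xi\mapsto\max\{0,\langle u,\xi\rangle-a\|\xi-\langle u,\xi\rangle u\|_1\}.$$
Here $a$ is fixed and so large that this function vanishes at the other points of $Z$. The coefficients tend to zero with the mesh size.

We obtain a piecewise linear, positively homogeneous, $(\delta/2)$-Lipschitz map $h$ that equals $h_p$ on $Z$. The inverse of $y\mapsto p+y+h(y)$ is piecewise affine, belongs to $\mathcal F(n,\delta)$, and gives the same answers. $\blacksquare$

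## 4. Comparison with upper bounds

Let $N(n,\varepsilon)$ be the least $K$ such that some deterministic method, for every $F\in\mathcal F(n,1/2)$, reaches $\|F(x_k)\|\le\varepsilon$ at some $k\le K$.

**Corollary 4.1.** *There are absolute constants $c_1,c_2>0$ such that, for $n\ge8$ and $0<\varepsilon\le1/16$,*
$$\frac{c_1\log(1/\varepsilon)}{1+n^{-1/2}\log\log(1/\varepsilon)}\le N(n,\varepsilon)\le c_2\log(1/\varepsilon).$$
*In particular, $N(n,\varepsilon)=\Theta(\log(1/\varepsilon))$, uniformly in $n$, whenever $\varepsilon\ge\exp(-e^{\sqrt n})$.*

**Proof.** By (2), the iteration $x_1=0$, $x_{k+1}=P_\Omega[x_k-F(x_k)]$ satisfies $\|x_k-x^*\|\le2^{1-k}$. This gives the upper bound. Theorem 3.5 with $K=N=N(n,\varepsilon)$ gives
$$\log(1/\varepsilon)\le N\bigl(\log(2/c)+320\,n^{-1/2}\log N\bigr).$$
Now estimate $\log N$ by the upper bound. $\blacksquare$

**Remark 4.2.** The hyperplane projection step of [16, 18] also attains this order. Take $z=x-F(x)/3$. Then $\|F(z)-F(x)\|\le\|F(x)\|/2$, so the hyperplane through $z$ with normal $F(z)$ is at distance at least $\frac{\sqrt3}6\|F(x)\|\ge\frac17\|x-x^*\|$ from $x$. It separates $x$ from $x^*$. Projecting onto it and then onto $\Omega$ multiplies $\|x-x^*\|^2$ by at most $48/49$. In the range $\varepsilon\ge\exp(-e^{\sqrt n})$, no deterministic choice of search direction improves the resulting worst-case count by more than an absolute factor.

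**Remark 4.3.** The factor involving $K$ in Theorem 3.5 cannot be dropped, because residual directions eventually repeat. Write $F^{-1}(y)=x^*+y+h(y)$, where $h$ is positively homogeneous and $2\delta$-Lipschitz. Put $y_k=F(x_k)$ and $p_k=x_k-y_k=x^*+h(y_k)$, and fix $0<\tau\le1/6$.

If some earlier unit direction $y_l/\|y_l\|$ is within $\tau$ of $y_k/\|y_k\|$, take
$$x_{k+1}=\frac{\|y_l\|\,p_k-\|y_k\|\,p_l}{\|y_l\|-\|y_k\|}.$$
Otherwise take $x_{k+1}=p_k$, for which $\|y_{k+1}\|\le\delta\|y_k\|$. In the first case, $\|y_k\|\le\|y_l\|/2$ by induction. Homogeneity then gives $\|x_{k+1}-x^*\|\le4\delta\tau\|y_k\|$, and so $\|y_{k+1}\|\le6\delta\tau\|y_k\|$. The second case occurs at most $(3/\tau)^n$ times, since the directions involved are $\tau$-separated.

## 5. Conclusions and future research

We have shown that semismoothness does not lead to fast convergence from values of $F$ within any polynomial number of deterministic evaluations. This holds even for well-conditioned, piecewise affine, strongly monotone equations that Newton's method solves in one step. The $O(n)$ iterations that precede the superlinear phase in the smooth case become at least $e^{\sqrt n}$ evaluations.

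The exact length of the delay remains open: Theorem 3.5 and Remark 4.3 place its logarithm between order $\sqrt n$ and order $n$. The theorem is a worst-case statement in which the equation depends on the method and on $K$, and its constants have not been optimized. It does not cover randomized methods, or methods that are given the composite structure of $F$. It would also be of interest to know whether the same bound holds when $F$ is the gradient of a convex function.
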